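\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Apx}{\mathrm{ApxReg}}
\newcommand{\mas}{\mathrm{mas}}
\newcommand{\Ls}{L^{\star}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\one}{\mathbf{1}}

\title{Tight high-probability small-loss bounds\\ for online learning with feedback graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial online learning in which playing one of $d$ actions reveals its own loss and those of its neighbors in a feedback graph. Lykouris, Sridharan and Tardos bounded the regret by $\widetilde O(\alpha^{1/3}(\Ls)^{2/3})$ with high probability, where $\alpha$ is the independence number and $\Ls$ is the loss of the best action. Zhang, Zhang, Luo and Mineiro recently obtained $\widetilde O(\sqrt{\alpha\Ls})$ in expectation, for a fixed graph and an oblivious adversary.

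We give an efficient black-box reduction with regret $O(\sqrt{\alpha\Ls\log(d/\delta)}+\alpha\log(d/\delta))$ with probability $1-\delta$, when an adaptive adversary chooses both the losses and a sequence of undirected graphs. Not knowing $\alpha$ and $\Ls$ only adds $\log\log\Ls$ to the logarithm. For directed graphs and horizon $T$, the bound holds with $\alpha\log(dT)$ in place of $\alpha$. We prove that none of the factors $\log(d/\delta)$ and $\log(dT)$ can be removed. In particular, a fixed directed graph can force regret $\Omega(\sqrt{\alpha\Ls\log d\log T}+\alpha\log d\log T)$, so the horizon enters even the leading term of a small-loss bound.
\end{abstract}

\section{Introduction}
In online learning, a learner repeatedly chooses among $d$ actions, or \emph{arms}. Her \emph{regret} is the amount by which her total loss exceeds the loss $\Ls$ of the best arm in hindsight. Worst-case regret grows with the number of rounds $T$. A \emph{small-loss} bound grows with $\Ls$ instead, so it remains meaningful when some arm is almost perfect.

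With full information, exponential weights attains such a bound. With partial information the learner must explore, and she has to pay for exploration out of a budget proportional to $\Ls$. The \emph{feedback graphs} of Mannor and Shamir \cite{MS11} are a general model for this tension: playing an arm also reveals the losses of its neighbors. Experts and bandits are special cases. So are contextual bandits, if the graph may change between rounds.

The main theorem of Lykouris, Sridharan and Tardos \cite{LST} gives regret $\widetilde O(\alpha^{1/3}(\Ls)^{2/3}+\alpha)$ for undirected graphs of independence number at most $\alpha$. It holds with high probability, against adaptive adversaries, and for changing graphs. Later work improved the rate \cite{LLZ20,ZZLM26}, but for expected regret, oblivious adversaries and fixed graphs. In this paper we determine the rate for the stronger guarantee, including its logarithmic factors.

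\subsection{Our contribution}
\paragraph{Our results.} As in \cite{LST}, every arm reveals its own loss and each graph is announced before the learner plays.
\begin{itemize}
\item In Section~\ref{sec:bb}, we give a reduction to full information whose regret on changing undirected graphs is, with probability $1-\delta$,
\[
O\Bigl(\sqrt{\alpha\Ls\log(d/\delta)}+\alpha\log(d/\delta)\Bigr).
\]
For directed graphs, $\alpha$ becomes $\alpha\log(dT)$. Without knowledge of $\alpha$, $\Ls$ or $T$, the factor $\log(d/\delta)$ becomes $\log(d\log(\Ls+3)/\delta)$. This answers, with high probability, the questions of \cite{LST} on general graphs and on directed graphs. For graphs with self-loops it also answers a question of Luo et al.\ \cite{LTZZ23}.
\item In Section~\ref{sec:lb}, we prove lower bounds that match up to constants in the parameter ranges stated there. The main one is $\Omega(\sqrt{\alpha\Ls\log d\log T}+\alpha\log d\log T)$ for a fixed directed graph. We also prove $\Omega(\sqrt{\alpha T}\log d)$ for changing directed graphs, which separates directed from undirected feedback even in the worst case. For undirected graphs we prove $\Omega(\sqrt{\alpha\Ls\log(d/\delta)})$.
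\item In Section~\ref{sec:app}, we bound the regret against each arm $f$ by $\widetilde O\bigl((\sum_t\alpha(G^t)\ell_f^t)^{1/2}+\alpha\bigr)$. Poor feedback therefore affects the leading term only in rounds where the comparator has a loss. This answers a third question of \cite{LST}. We also treat contextual bandits and shifting comparators.
\end{itemize}

\paragraph{Our techniques.} The reduction of \cite{LST} \emph{freezes} arms that are rarely observed. We use a soft form of freezing, due to Zhang et al.\ \cite{ZZLM26}: an arm observed with probability $W$ is discounted by a factor of the form $W/(W+\gamma)$, which leads to a fixed-point equation. They pair this rule with unbiased estimates and take expectations. To get concentration we pair it with implicit exploration \cite{KNVM14,Neu15}. The point is that one discount can absorb both the bias of the estimates and the second-order term of the full-information algorithm, on every sample path. What remains is one random variable per round, whose variance is at most about $\alpha$ times the learner's expected loss.

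The directed lower bounds use different ideas. Consider a chain of arms in which each arm observes those below it, cut into about $\log T$ blocks. Whatever distribution the learner puts on the chain, some block is observed mostly through its own plays, and often enough to matter within $T$ rounds. The adversary can sacrifice that block to inflict a constant loss. Searching a group of arms thus costs $\alpha\log d\log T$, and the adversary forces many such searches. For the worst-case bound, the adversary penalizes any deviation from the posterior of a hidden good arm, and rebuilds the graph around that posterior in every round.

\subsection{Related work}
For undirected graphs, worst-case pseudo-regret is $O(\sqrt{\alpha T\log d})$ \cite{MS11,ACG17}, and in fact $O(\sqrt{\alpha T\log(ed/\alpha)})$ \cite{EECC23}. The known bounds for directed graphs carry further logarithms \cite{KNVM14,ACDK15,ZL19}. We know of no earlier proof that an additional logarithm is needed. High-probability bounds in terms of $T$ appear in \cite{Neu15,LTZZ23}.

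Freezing originates with Allenberg et al.\ \cite{AAGO06}. Besides their main theorem, Lykouris et al.\ \cite{LST} prove a high-probability bound $\widetilde O(\sqrt{\kappa\Ls})$ for a fixed undirected graph with clique-partition number $\kappa\ge\alpha$. Lee et al.\ \cite{LLZ20} extend that rate, in expectation, to fixed directed graphs. Allen-Zhu et al.\ \cite{ABL18} obtain pseudo-regret of order $\sqrt{\Ls}$ for contextual bandits.

The closest work is that of Zhang et al.\ \cite{ZZLM26}. For a fixed graph with self-loops and an oblivious adversary, they bound the expected regret by $O(\sqrt{\alpha\Ls\log d\log(dT)}+\alpha\log d\log(dT))$. Their theorem allows $\log(dT)$ to be dropped for undirected graphs. We attain these rates with high probability against adaptive adversaries and changing graphs, refine them round by round, and show that they are optimal against such adversaries. They also handle strongly observable graphs without self-loops, which we do not.

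The three regimes of our undirected lower bound have separate precedents: $\log(1/\delta)$ for bandits \cite{GL16}, $\log(d/\alpha)$ in expectation \cite{CHZ24}, and $\log d$ for bandits against adaptive adversaries \cite{BCC26}. Our addition there is a single proof that covers all three.

\section{Model}
\subsection{Feedback graph model}
There are $d\ge2$ arms. In round $t$ the adversary announces a directed graph $G^t$ on the arms, the learner chooses a distribution $w^t$, and the adversary chooses $\ell^t\in[0,1]^d$. All choices may depend on the past. The learner draws $I(t)\sim w^t$ and incurs $\ell^t_{I(t)}$.

Let $N_i^t$ consist of $i$ and the arms with an edge to $i$. The learner sees $\ell_i^t$ exactly when $O_i^t=\one\{I(t)\in N_i^t\}$ equals one, which has probability $W_i^t=\sum_{j\in N_i^t}w_j^t$. We write $\E_t$ for expectation given everything that precedes the draw of $I(t)$, including $\ell^t$. Announcing the graph is essential: a lower bound of Marinov \cite[Theorem 1]{Mar26} otherwise gives regret $\Omega(\min\{d,\sqrt T\})$ with $\alpha=2$ and $\Ls=0$.

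The independence number $\alpha(G)$ is the largest size of a set of arms with no edge between distinct members. Similarly, $\mas(G)$ is the largest size of a set that induces no directed cycle other than self-loops. An undirected edge is a cycle of length two, so $\mas(G)=\alpha(G)$ for undirected $G$.

\begin{lemma}[Lemma 10 in \cite{ACG17} and Lemma 5 in \cite{ACDK15}]\label{lem:graph}
Let $x_i>0$ with $\sum_ix_i\le1$, and let $X_i=\sum_{j\in N_i}x_j$. Then $\sum_ix_i/X_i\le\mas(G)$. If all $x_i\ge\beta$ for some $\beta\in(0,1/2)$, then also $\sum_ix_i/X_i\le4\alpha(G)\ln\frac{4d}{\alpha(G)\beta}$.
\end{lemma}

To treat both kinds of graphs together, let $\alpha=\max_{t\le T}\alpha(G^t)$ and define
\[
\ab_t=\min\bigl\{\mas(G^t),\;8\alpha(G^t)\ln(3dt)\bigr\},\qquad \ab=\max_{t\le T}\ab_t .
\]
Thus $\ab=\alpha$ for undirected graphs, and $\ab=O(\alpha\log(dT))$ in general.

\subsection{Regret}
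Let $L_f=\sum_{t\le T}\ell_f^t$ and $\Ls=\min_fL_f$. Regret and $\epsilon$-approximate regret are the random variables
\[
\Reg(f)=\sum_{t\le T}\ell^t_{I(t)}-L_f,\qquad \Reg=\max_f\Reg(f),\qquad \Apx(f,\epsilon)=(1-\epsilon)\sum_{t\le T}\ell^t_{I(t)}-L_f .
\]
The pseudo-regret is $\max_f\E[\Reg(f)]$, which is at most $\E[\Reg]$.

\section{The black-box reduction via soft freezing}\label{sec:bb}
The reduction takes a full-information algorithm $\mathcal A$, which outputs a distribution $p^t$ and then receives $z^t\in[0,1/2]^d$. We require a second-order guarantee with a known constant $A\ge0$: for every input sequence, every $s\le T$ and every arm $f$,
\begin{equation}\label{eq:full}
\sum_{t\le s}\sum_ip_i^tz_i^t(1-z_i^t)\le\sum_{t\le s}z_f^t(1+z_f^t)+A .
\end{equation}
This asks more than the first-order condition of \cite{LST}, but exponential weights ($p^1$ uniform, $p_i^{t+1}\propto p_i^te^{-z_i^t}$) satisfies it for all horizons with $A=\ln d$. Indeed, $\ln\sum_ip_i^te^{-z_i^t}\le-\sum_ip_i^tz_i^t(1-z_i^t)$, and the left-hand sides telescope to at least $-\sum_tz_f^t-\ln d$.

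Algorithm~\ref{alg:soft} computes an unnormalized variant of the fixed point of \cite{ZZLM26}. Leaving out the normalization makes the map monotone, so the weights can be lowered one at a time.

\begin{algorithm}[ht]
\caption{Soft-Freezing Algorithm}\label{alg:soft}
\begin{algorithmic}[1]
\REQUIRE Full-information algorithm $\mathcal A$, parameter $\gamma\in(0,1/2]$.
\FOR{$t=1,2,\dots$}
\STATE Receive $G^t$ and obtain $p^t$ from $\mathcal A$. Set $\sigma_t=\frac1{t(t+1)}$ and $x_i=\frac{\sigma_t}d+(1-\sigma_t)p_i^t$.
\STATE While some arm $i$ has $x_i>(1+\gamma)\Phi_i(x)$, replace $x_i$ by $\Phi_i(x)$, where
\[
\Phi_i(x)=\frac{\sigma_t}d+(1-\sigma_t)\,p_i^t\,\frac{X_i}{X_i+2\gamma},\qquad X_i=\sum_{j\in N_i^t}x_j .
\]
\STATE Set $w^t=x/\sum_jx_j$ and $Q_t=\sum_iw_i^t/W_i^t$. Play $I(t)\sim w^t$.
\STATE Compute $\widetilde\ell_i^t=\ell_i^tO_i^t/(W_i^t+\gamma)$ and send $z^t=\frac\gamma2\widetilde\ell^t$ to $\mathcal A$.
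\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:freeze}
In round $t$, step 3 stops after at most $2d\ln(d/\sigma_t)/\gamma$ updates. Moreover $1\le Q_t\le\ab_t$, and every arm $i$ satisfies
\[
(1-3\gamma Q_t)\,w_i^t\le\frac{\sigma_t}d+p_i^t\frac{W_i^t}{W_i^t+2\gamma}.
\]
\end{lemma}
\begin{proof}
Each $x_i$ stays in $[\sigma_t/d,1]$, and an update divides it by more than $1+\gamma\ge e^{\gamma/2}$. This bounds the number of updates.

Let $x$ be the final vector and $S=\sum_ix_i\le1$. We have $Q_t\ge\sum_iw_i^t=1$. Since $Q_t=\sum_ix_i/X_i$ and $4d^2/\sigma_t\le(3dt)^2$, Lemma~\ref{lem:graph} gives $Q_t\le\ab_t$. The stopping rule and $X_i=SW_i^t\le W_i^t$ give
\[
Sw_i^t\le(1+\gamma)\Phi_i(x)\le(1+\gamma)\Bigl(\frac{\sigma_t}d+p_i^t\frac{W_i^t}{W_i^t+2\gamma}\Bigr).
\]
By Claim~\ref{cl:mass} below and $Q_t\ge1$, we have $S\ge1-2\gamma Q_t\ge(1+\gamma)(1-3\gamma Q_t)$, and the lemma follows.
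\end{proof}

\begin{claim}\label{cl:mass}
The weight removed in step 3 satisfies $1-S\le2\gamma Q_t$.
\end{claim}
\begin{proof}
Initially $x\ge\Phi(x)$ coordinatewise. An update lowers $x_i$ to $\Phi_i(x)$ and raises no coordinate of $\Phi(x)$, so this inequality persists. For the final vector it yields
\[
(1-\sigma_t)p_i^t\le\Bigl(x_i-\frac{\sigma_t}d\Bigr)\Bigl(1+\frac{2\gamma}{X_i}\Bigr)\le x_i-\frac{\sigma_t}d+2\gamma\frac{x_i}{X_i}.
\]
Summing over $i$ gives $1\le S+2\gamma Q_t$.
\end{proof}

\textbf{High probability bound.} All our upper bounds follow from the next theorem. Define
\[
\Psi(\delta)=2A+3\ln\frac{d+2}\delta+1 .
\]

\begin{theorem}\label{thm:whp}
Let $\mathcal A$ satisfy \eqref{eq:full} and let $\delta\in(0,1)$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:soft} satisfies for all $s\le T$ and all arms $f$
\[
\sum_{t\le s}(1-5\gamma Q_t)\,\ell^t_{I(t)}\le\sum_{t\le s}\ell_f^t+\frac{\Psi(\delta)}\gamma .
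\]
\end{theorem}
\begin{proof}
Let $B=\ln((d+2)/\delta)/\gamma$. If an adapted sequence satisfies $\E_t[e^{\gamma\xi_t}]\le1$, then by Ville's inequality for nonnegative supermartingales, $\sum_{t\le s}\xi_t\le B$ for all $s$, except with probability $\delta/(d+2)$. We use this fact $d+2$ times. Set
\[
a_t=(1-5\gamma Q_t)_+,\quad m_t=\sum_iw_i^t\ell_i^t,\quad v_i^t=\Bigl((1-3\gamma Q_t)w_i^t-\frac{\sigma_t}d\Bigr)_+,\quad Y_t=\sum_iv_i^t\frac{\ell_i^tO_i^t}{W_i^t}.
\]

\emph{Concentration of the learner's loss.} From $e^y\le1+y+y^2$ on $[0,1]$ we get $\E_t[\exp(\gamma a_t\ell^t_{I(t)})]\le\exp(\gamma(1+\gamma)a_tm_t)$. Hence
\begin{equation}\label{eq:one}
\sum_{t\le s}a_t\ell^t_{I(t)}\le\sum_{t\le s}(1+\gamma)a_tm_t+B .
\end{equation}

\emph{Concentration of the aggregated estimate.} As in \cite{LST,LTZZ23}, we treat the sum over arms as a single random variable. Since $v_i^t\le w_i^t$, we have $0\le Y_t\le Q_t$. Also $\E_t[Y_t]=\sum_iv_i^t\ell_i^t\ge(1-3\gamma Q_t)m_t-\sigma_t$. We claim that
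\[
\E_t[e^{-\gamma Y_t}]\le\exp\bigl(-\gamma(1+\gamma)a_tm_t+\gamma\sigma_t\bigr).
\]
This is clear if $a_t=0$. Otherwise $u=\gamma Q_t$ lies in $[\gamma,1/5)$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\E_t[e^{-\gamma Y_t}]\le\exp(-\gamma(1-u/2)\E_t[Y_t])$. The claim follows from $(1-u/2)(1-3u)\ge1-4u\ge(1+\gamma)(1-5u)$. As $\sum_t\sigma_t\le1$, we obtain
\begin{equation}\label{eq:two}
\sum_{t\le s}(1+\gamma)a_tm_t\le\sum_{t\le s}Y_t+1+B .
\end{equation}

\emph{The full-information guarantee.} This step is deterministic. We have $z_i^t\le\frac{\gamma/2}{W_i^t+\gamma}$, and for every $W\ge0$,
\[
(W+\tfrac\gamma2)(W+\tfrac{3\gamma}2)\le(W+\gamma)^2\le(W+\tfrac\gamma2)(W+2\gamma).
\]
Together these imply
\[
\frac{\ell_i^tO_i^t}{W_i^t+2\gamma}\le\widetilde\ell_i^t(1-z_i^t)
\qquad\text{and}\qquad
\widetilde\ell_i^t(1+z_i^t)\le\frac{\ell_i^tO_i^t}{W_i^t+\gamma/2}.
\]
Lemma~\ref{lem:freeze} says that $v_i^t/W_i^t\le p_i^t/(W_i^t+2\gamma)$. Multiplying \eqref{eq:full} by $2/\gamma$ therefore gives
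\begin{equation}\label{eq:three}
\sum_{t\le s}Y_t\le\sum_{t\le s}\sum_ip_i^t\widetilde\ell_i^t(1-z_i^t)\le\sum_{t\le s}\frac{\ell_f^tO_f^t}{W_f^t+\gamma/2}+\frac{2A}\gamma .
\end{equation}

\emph{Concentration for the comparator.} We follow Neu \cite{Neu15}. With $y=\gamma\ell_f^tO_f^t/W_f^t$,
\[
\frac{\gamma\ell_f^tO_f^t}{W_f^t+\gamma/2}\le\frac y{1+y/2}\le\ln(1+y),\qquad \E_t[1+y]=1+\gamma\ell_f^t\le e^{\gamma\ell_f^t}.
\]
Applying Ville's inequality once for each arm $f$ gives
\begin{equation}\label{eq:four}
\sum_{t\le s}\frac{\ell_f^tO_f^t}{W_f^t+\gamma/2}\le\sum_{t\le s}\ell_f^t+B .
\end{equation}
Chaining \eqref{eq:one}--\eqref{eq:four} proves the theorem.
\end{proof}

The approximate regret in \cite{LST} scales as $1/\epsilon^2$. Theorem~\ref{thm:whp} reduces this to $1/\epsilon$.

\begin{corollary}\label{cor:tuned}
Suppose a bound $a\ge\ab$ is known, and let $\epsilon\in(0,1)$ and $\gamma=\epsilon/(5a)$. With probability at least $1-\delta$, all arms satisfy $\Apx(f,\epsilon)\le5a\Psi(\delta)/\epsilon$. If a bound $L\ge\Ls$ is also known, a suitable $\epsilon$ gives
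\[
\Reg\le9\sqrt{aL\Psi(\delta)}+20a\Psi(\delta).
\]
\end{corollary}
\begin{proof}
The first part follows from $5\gamma Q_t\le\epsilon$. For $\epsilon\le1/2$ it implies $\Reg\le2\epsilon L+10a\Psi(\delta)/\epsilon$. Take $\epsilon=\min\{1/2,\sqrt{5a\Psi(\delta)/L}\}$.
\end{proof}

\textbf{The small-loss guarantee without knowing $\alpha$ or $\Ls$.} The learner sees $Q_t\ell^t_{I(t)}$, so one doubling scheme on observed quantities, in the spirit of \cite{ACG02,LST,ZZLM26}, handles both unknowns. Phase $k=1,2,\dots$ restarts Algorithm~\ref{alg:soft} with $\gamma=2^{-k}$. Let $\Psi_k=\Psi(\frac\delta{k(k+1)})$. The phase ends with the first round in which its sum of $Q_t\ell^t_{I(t)}$ exceeds $4^k\Psi_k$. In round $t$ we have $1/\gamma\le2\sqrt{dt}$, so the reduction takes time polynomial in $d$ and $t$.

\begin{theorem}[main theorem]\label{thm:main}
Let $\mathcal A$ satisfy \eqref{eq:full}. Against any adaptive adversary, with probability at least $1-\delta$, the phased algorithm satisfies
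\[
\Reg=O\Bigl(\sqrt{\bar Q\Ls\Lambda}+\bar Q\Lambda\Bigr),\qquad \bar Q=\max_{t\le T}Q_t\le\ab,\qquad \Lambda=A+\ln\frac{d\ln(\Ls+3)}\delta .
\]
On the same event, the corresponding bound holds at every earlier time. With exponential weights, $A=\ln d$ and the only inputs are $d$ and $\delta$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:whp} to each phase, conditionally on the past. The failure probabilities sum to at most $\delta$. Apart from its last round, phase $k$ has regret at most $5\cdot2^{-k}\cdot4^k\Psi_k+2^k\Psi_k$ against every arm. Including that round, its regret is at most $7\cdot2^k\Psi_k$. If the final round lies in phase $K$, then $\Reg\le R:=14\cdot2^K\Psi_K$.

If $K=1$ we are done. Otherwise phase $K-1$ was completed, so
\[
4^{K-1}\Psi_{K-1}<\bar Q\sum_t\ell^t_{I(t)}\le\bar Q(\Ls+R).
\]
Since $\Psi_K\le\Psi_{K-1}+3\ln3\le2\Psi_{K-1}$, we get $R^2\le1568\,\bar Q\Psi_K(\Ls+R)$. Hence
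\[
R\le40\sqrt{\bar Q\Ls\Psi_K}+1568\,\bar Q\Psi_K .
\]
Dividing by $14\Psi_K$ and using $\bar Q\le d$ gives $2^K\le3\sqrt{d\Ls}+112d$. Therefore $\Psi_K=O(\Lambda)$.
\end{proof}

\section{Lower bounds for directed and undirected graphs}\label{sec:lb}
We now show that Corollary~\ref{cor:tuned}, used with exponential weights, cannot be improved in general. A learner is described by the conditional law $w^t$ of her next play, given the graphs, plays and observations so far. The adversary knows the learner and can compute $w^t$. Our adversaries are randomized.

\subsection{Fixed directed graphs and the horizon}
A \emph{chain} is an ordered set of arms in which each arm observes itself and all arms below it. Let $G$ be the disjoint union of $\alpha$ chains whose lengths differ by at most one. Then $\alpha(G)=\alpha$.

\begin{theorem}\label{thm:horizon}
Let $d$ be sufficiently large, $\alpha\le d^{1/8}$, $0\le L\le d$ and $d^6\le T\le2^{d^{1/8}}$. For every learner on $G$ there is an adaptive adversary for which $\Ls\le L$ always, and
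\[
\Reg=\Omega\Bigl(\sqrt{\alpha L\log d\log T}+\alpha\log d\log T\Bigr)
\]
both in expectation and with probability at least $1/5$.
\end{theorem}
For constant $\delta<1/5$, both terms match Corollary~\ref{cor:tuned}.

\begin{proof}
Set
\[
m=\lfloor\tfrac12\log_2T\rfloor,\qquad J=2\Bigl\lfloor\frac{\alpha m\ln d}{64}\Bigr\rfloor,\qquad K=1+\bigl\lfloor\sqrt{L/J}\bigr\rfloor,\qquad s=\frac{KJ}2,\qquad n=\Bigl\lfloor\frac d{\alpha K}\Bigr\rfloor,
\]
\[
\theta=\frac1{16Ks},\qquad \rho=\frac{\theta}{\alpha2^m},\qquad M=\frac3\rho,\qquad H=8\alpha mM .
\]
Since $KJ\ge\max\{J,\sqrt{LJ}\}$, it suffices to force regret $\Omega(KJ)$.

\textbf{Cycles, stages and blocks.} Cut the lowest $Kn$ arms of each chain into $K$ consecutive segments of $n$ arms, numbered from the top. The game has up to $K$ \emph{cycles}. When cycle $r$ begins, the arms of the $r$-th segments are \emph{active}, those of later segments are in \emph{reserve}, and all others are \emph{dead}.

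A cycle consists of $J$ \emph{stages}. When a stage begins, let $n_c$ be the number of active arms in chain $c$. Cut the non-reserve part of this chain, from top to bottom, into consecutive and possibly empty \emph{blocks} $B_{c,1},\dots,B_{c,m}$, each with at most $\lceil n_c/m\rceil$ active arms.

A round is \emph{safe} if $w^t$ puts mass less than $\theta$ on active arms, and \emph{risky} otherwise. In a risky round, take the first chain $c$ whose blocks have total mass at least $\theta/\alpha$. Let $u_k=w^t(B_{c,1}\cup\dots\cup B_{c,k})$ and $u_0=0$. Take the largest $k\in\{1,\dots,m\}$ with $u_k\ge2u_{k-1}$. Then
\begin{equation}\label{eq:exposed}
u_k\ge2^{-m}u_m\ge\rho\qquad\text{and}\qquad w^t(B_{c,k})\ge u_k/2 .
\end{equation}
We call $B_{c,k}$ the \emph{exposed} block of the round.

\textbf{The losses.} In a safe round, active arms have loss $0$ and all others have loss $1$. In a risky round, dead arms have loss $1$ and all others have loss $0$, with the following exception.

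A stage lasts for $H$ risky rounds. At its start the adversary secretly draws $\tau$ uniformly from $\{1,\dots,H\}$. The block exposed in the $\tau$-th risky round is the \emph{target}. That round, and each later risky round of the stage in which the target is exposed, is an \emph{attack}. In an attack all arms of the target have loss $1$. When the stage ends, the target's arms become dead.

The adversary \emph{stops early} as soon as the current cycle has had $s$ safe rounds. After an early stop, or after cycle $K$, all losses are $0$.

This construction fits in the horizon. We have $K^2J\le2(J+L)\le4d$, so $Ks\le2d$, $KJ\le4d$ and $M\le96\alpha d\sqrt T$. For large $d$, the number of rounds used is at most
\[
Ks+KJH\le2d+3072\,\alpha^2md^2\sqrt T\le d^3\sqrt T\le T .
\]

\textbf{A good arm survives.} Consider the last cycle that is started. Some chain $c$ contains at most $J/\alpha$ of its targets. While $n_c\ge m$, removing a target leaves at least $(1-2/m)n_c\ge e^{-4/m}n_c$ active arms. Also $K\le2\sqrt d$ gives $n\ge d^{3/8}/4$, so
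\[
ne^{-4J/(\alpha m)}\ge nd^{-1/8}\ge m .
\]
By induction on the targets, some active arm $f$ of this chain never belongs to a target. Its loss is the number of safe rounds in earlier cycles. Thus $\Ls\le L_f\le(K-1)s\le(K-1)^2J\le L$.

\textbf{Each stage is costly.} Call a stage \emph{successful} if the learner incurs a loss in one of its risky rounds, or if the adversary stops early before the stage is complete. The latter includes stages that never start. We show that a stage that starts is successful with probability at least $3/8$, conditionally on everything before it.

An attack on $B_{c,k}$ is \emph{detected} if the learner plays in $B_{c,1}\cup\dots\cup B_{c,k}$. No other arm observes any arm of the target. Consider a null version of the stage, in which attacks are defined in the same way but change no losses. The two versions can be coupled so that the plays agree up to and including the first detected attack. The probability of completing the stage without a detection is therefore the same in both.

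In the null version, the trajectory is independent of $\tau$. For a trajectory that completes the stage, at most $\alpha mM$ values of $\tau$ produce fewer than $M$ attacks, since such a $\tau$ is among the last $M$ exposures of its block. These values have probability at most $1/8$. On the other hand, by \eqref{eq:exposed} each attack is detected with conditional probability at least $\rho$. So the probability that $M$ attacks occur before any detection is at most $(1-\rho)^M\le e^{-3}<1/8$.

It follows that a detection or an early stop occurs with probability at least $3/4$. Given that a round is the first detected attack, the played arm lies in the target with probability at least $1/2$, again by \eqref{eq:exposed}. This gives the bound $3/8$.

\textbf{The regret.} Let $Z\le KJ$ be the number of successful stages, so $\E[Z]\ge3KJ/8$. Let $D$ be the number of safe rounds in which the learner plays an active arm, so $\E[D]\le\theta Ks=1/16$. She has loss $1$ in all other safe rounds. Hence
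\[
\Reg(f)=(\text{number of safe rounds in the last cycle})+(\text{her loss in risky rounds})-D .
\]
After an early stop, the first term is $s\ge Z/2$. Otherwise the second term is at least $Z$. In both cases $\Reg\ge Z/2-D$, which gives $\E[\Reg]\ge KJ/8$. Markov's inequality applied to $KJ-Z$ gives $\Pr[Z\ge KJ/8]\ge2/7$. Thus $\Reg\ge KJ/16$ with probability at least $2/7-1/16>1/5$.
\end{proof}

\subsection{Changing directed graphs with large losses}
Theorem~\ref{thm:horizon} concerns $\Ls\ll T$. An additional logarithm is also needed when $\Ls$ is unrestricted.

\begin{theorem}\label{thm:worst}
Let $d$ be sufficiently large, $\alpha\le d^{1/4}$ and $T\ge d^2$. For every learner there is an adaptive adversary, using directed graphs of independence number at most $\alpha$, that forces pseudo-regret $\Omega(\sqrt{\alpha T}\log d)$.
\end{theorem}
This exceeds the undirected rate by a factor $\sqrt{\log d}$. For $T$ polynomial in $d$, it matches Corollary~\ref{cor:tuned} with $L=T$ and $\delta=1/T$.

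\begin{proof}
Let $\theta=d^{-1/2}$, $m=\lfloor\log_2\frac1{4\alpha\theta}\rfloor=\Theta(\log d)$, and $\beta_k=2^{-k}/(4\alpha)$, so that $\beta_k\ge\theta$ for $k\le m$. Let $\Delta=\sqrt{\ln d/(640\alpha mT)}$. For large $d$ we have $\alpha m\Delta\le\theta/2$, and hence $\Delta/\beta_k\le1/2$.

The adversary draws a uniform arm $F$. In each round, let $q$ be the posterior of $F$ given the learner's history, and call $i$ \emph{light} if $q_i\le\theta$. If the light arms have total mass below $1/2$, the adversary \emph{gives up}, and uses complete graphs and zero losses from then on.

Otherwise it greedily picks disjoint sets $B_{c,k}$ of light arms, for $1\le c\le\alpha$ and $1\le k\le m$, with $\beta_k\le q(B_{c,k})\le2\beta_k$. This is possible because $2\alpha\sum_k\beta_k<1/2$. The arms of $B_{c,k}$ are observed exactly by the arms of $\bigcup_{k'\ge k}B_{c,k'}$. Every remaining arm is observed by all arms. This graph has independence number at most $\alpha$. The losses depend on the total variation distance between $w^t$ and $q$.

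\emph{Distance greater than $\theta$.} Set $\ell_i^t=\one\{w_i^t>q_i\}$. The conditional expected regret against $F$ equals the distance, which exceeds $\alpha m\Delta/2$. The round reveals nothing about $F$.

\emph{Distance at most $\theta$.} Use independent Bernoulli losses of mean $1/2$, except that $F$ has mean $1/2-\Delta/\beta_k$ if it lies in some $B_{c,k}$. Light arms have $w_i^t\le2\theta\le1/2$, so the conditional expected regret is
\[
\sum_{c,k}\sum_{i\in B_{c,k}}q_i(1-w_i^t)\frac\Delta{\beta_k}\ge\frac{\alpha m\Delta}2 .
\]
For $i\in B_{c,k}$ we have $W_i^t\le4\beta_k+\theta\le5\beta_k$. The mutual information between $F$ and the round's outcome is at most the $q$-average KL divergence from the outcome's law under fair coins. Since $\mathrm{KL}(\mathrm{Ber}(\frac12-x)\,\|\,\mathrm{Ber}(\frac12))\le4x^2$, it is at most
\[
\sum_{c,k}2\beta_k\cdot5\beta_k\cdot\frac{4\Delta^2}{\beta_k^2}=40\alpha m\Delta^2=\frac{\ln d}{16T}.
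\]

By the chain rule, the expected KL divergence of the final posterior from the uniform distribution is at most $\frac1{16}\ln d$. If the adversary has given up, that posterior has mass above $1/2$ on at most $\sqrt d$ arms. Its divergence is then at least $\frac14\ln d-\ln2\ge\frac18\ln d$. So the adversary gives up with probability at most $1/2$, and
\[
\E[\Reg(F)]\ge\frac T2\cdot\frac{\alpha m\Delta}2=\Omega(\sqrt{\alpha T}\log d).
\]
Some fixed value of $F$ achieves at least this average.
\end{proof}

\subsection{Undirected graphs}
The adversary plants several good arms and withdraws the advantage of any that has been observed too often. A cap on informative observations is also used in \cite{BCC26}.

\begin{theorem}\label{thm:undirected}
Let $2304\le\alpha\le d$, $\delta<2^{-48}$ and $T\ge\alpha\ln(d/\delta)$. There are a fixed undirected graph of independence number $\alpha$ and an adaptive adversary such that every learner has $\Reg\ge\frac1{34}\sqrt{\alpha T\ln(d/\delta)}$ with probability greater than $\delta$.
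\end{theorem}
Running this adversary for $L$ rounds and then using zero losses ensures $\Ls\le L$. For these $\alpha$ and $\delta$, Corollary~\ref{cor:tuned} is therefore tight whenever $\alpha\ln(d/\delta)\le L\le T$.

\begin{proof}
Take $\alpha$ disjoint cliques of size $n=\lfloor d/\alpha\rfloor$, and add the leftover arms to a clique as copies of one of its arms. Let $m=\lceil2T/\alpha\rceil\le3T/\alpha$, $h=\frac1{24}\ln(d/\delta)$ and $\Delta=\sqrt{h/m}\le1/4$.

Each clique is \emph{planted} independently with probability $1/100$. In a planted clique, one of the $n$ arms is chosen uniformly to be special. Losses are independent Bernoulli variables of mean $1/2$, except that a special arm has mean $1/2-\Delta$ while its clique has been played fewer than $m$ times.

Let $P$ be the set of planted cliques, and let $U$ be the set of cliques played fewer than $m$ times in total. Then $|U|\ge\alpha/2$. Let $\mathcal E$ be the event that $|P|\le\alpha/6$ and $P\cap U\ne\emptyset$.

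\textbf{Regret on $\mathcal E$.} Against the special arm of a clique in $P\cap U$, the regret measured in mean losses is at least
\[
\Delta(T-\alpha m/6)\ge\Delta T/2\ge\sqrt{\alpha T\ln(d/\delta)/288}.
\]
By the Azuma--Hoeffding inequality and a union bound over arms, the realized regret falls short of this by at most $\sqrt{2T\ln(d/\delta)}$, except with probability $\delta$. As $\alpha\ge2304$, this shortfall is at most half of the displayed bound. It remains to prove $\Pr[\mathcal E]>2\delta$.

\textbf{Likelihood ratios.} The law of $(P,U)$ is unchanged if we draw in advance, for each clique $c$, a table $Z_c\in\{0,1\}^{m\times n}$ of the losses shown on its first $m$ plays. Then $U$ is a function of the tables and of randomness independent of the tables and of $P$.

The likelihood ratio of $Z_c$, planted against unplanted, is $R_c=\frac1n\sum_i\lambda_i$, where each $\lambda_i$ is a product of $m$ factors $1\pm2\Delta$. For an unplanted clique the $\lambda_i$ are independent with mean $1$, and
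\[
\E[\lambda_i^2]=(1+4\Delta^2)^m\le e^{4h},\qquad \E[1/R_c]\le\E[1/\lambda_i]=(1-4\Delta^2)^{-m}\le e^{8h}.
\]
Let $r=\min\{1/2,\,2^{-12}ne^{-12h}\}$. An unplanted clique has $\Pr[R_c<r]\le1/32$. This follows from Chebyshev's inequality if $n\ge128e^{4h}$, and from Markov's inequality for $1/R_c$ otherwise.

\textbf{Planting one more clique.} Let $\mathcal G$ be the event that $|P|\le\alpha/6-1$ and at most $\alpha/4$ unplanted cliques have $R_c<r$. Two applications of Markov's inequality give $\Pr[\mathcal G]\ge3/4$. If $\Pr[\mathcal E]\ge1/4$ we are done. Otherwise $\Pr[\mathcal G,\ P\cap U=\emptyset]\ge1/2$.

Adding a clique $c\notin P$ to $P$, with all tables fixed, leaves $U$ unchanged and multiplies the probability of the outcome by $R_c/99$. Therefore
\begin{align*}
\Pr[\mathcal E]&\ge\sum_c\Pr\bigl[P\cap U=\{c\},\ |P|\le\alpha/6\bigr]\\
&=\frac1{99}\,\E\Bigl[\one\{P\cap U=\emptyset,\ |P|\le\alpha/6-1\}\sum_{c\in U}R_c\Bigr]\ge\frac1{99}\cdot\frac12\cdot\frac{\alpha r}4 .
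\end{align*}
Since $\alpha n\ge d/2$ and $e^{-12h}=\sqrt{\delta/d}$, we have $\alpha r\ge2^{-13}\sqrt\delta$. Thus $\Pr[\mathcal E]\ge2^{-23}\sqrt\delta>2\delta$.
\end{proof}

\section{Varying independence numbers, contextual bandits, and shifting comparators}\label{sec:app}
Throughout this section $\mathcal A$ is exponential weights.

\subsection{Varying independence numbers}
Lykouris et al.\ \cite{LST} show that the maximum independence number in a small-loss bound cannot be replaced by its time average. They leave open a bound that weights each round by the comparator's loss. We obtain one by keeping a learner for each scale, a device also used in Exp3-DOM \cite{ACG17}.

Keep copies $b=0,\dots,\lceil\log_2d\rceil$ of the algorithm of Theorem~\ref{thm:main}, each with confidence parameter $\delta/d$. In each round, every copy computes its distribution and its value of $Q_t$. The round goes to the smallest $b$ whose value is at most $2^b$. The other copies ignore the round.

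\begin{theorem}
With probability at least $1-\delta$, every arm $f$ satisfies
\[
\Reg(f)=O\Biggl(\sqrt{\Lambda_f\log(2\ab)\sum_{t\le T}\ab_t\,\ell_f^t}+\ab\Lambda_f\Biggr),\qquad \Lambda_f=\ln\frac{d\ln(L_f+3)}\delta .
\]
For undirected graphs, $\ab_t=\alpha(G^t)$.
\end{theorem}
\begin{proof}
Every copy's value is at most $\ab_t\le d$. So the chosen index $b(t)$ exists and satisfies $2^{b(t)}\le2\ab_t$. It is determined before $I(t)$ is drawn, so each copy faces an adaptive adversary on its own rounds. There are at most $d$ copies, and Theorem~\ref{thm:main} holds for all of them, at all times, with probability at least $1-\delta$.

Let $L_{f,b}$ be the loss of $f$ on the rounds of copy $b$. That copy has $\bar Q\le2^b$, so its regret against $f$ is $O(\sqrt{2^bL_{f,b}\Lambda_f}+2^b\Lambda_f)$. Sum over $b\le\lceil\log_2\ab\rceil$, apply the Cauchy--Schwarz inequality, and use $\sum_b2^bL_{f,b}\le2\sum_t\ab_t\ell_f^t$.
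\end{proof}

\subsection{Contextual bandits and shifting comparators}
Consider $d$ policies that map adversarial contexts to $K$ actions. Joining policies that agree on the current context gives a union of at most $K$ cliques. Given $L\ge\Ls$, Corollary~\ref{cor:tuned} yields regret $O(\sqrt{KL\log(d/\delta)}+K\log(d/\delta))$ with probability $1-\delta$. The bound of \cite{ABL18} is for pseudo-regret and has $\log(dT)$ in place of $\log(d/\delta)$. Like their algorithm, ours keeps a weight for each policy.

For comparators with at most $k$ switches, treat each of the at most $(dT)^{k+1}$ such sequences as an arm. In round $t$, sequence $g$ observes sequence $f$ if $g(t)\in N^t_{f(t)}$. If $G^t$ is undirected, so is this graph, and its independence number is at most $\alpha$. Corollary~\ref{cor:tuned} gives $\epsilon$-approximate regret $O\bigl(\alpha((k+1)\log(dT)+\log(1/\delta))/\epsilon\bigr)$ with probability $1-\delta$. This construction uses $k$, and we make no claim about its efficiency.

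\section{Conclusions}
For undirected feedback graphs, the optimal high-probability small-loss rate against adaptive adversaries is $\sqrt{\alpha\Ls\log(d/\delta)}$, whether or not the graph changes. Directed edges multiply $\alpha$ by $\log(dT)$, and in general this cannot be avoided. Three questions remain.
\begin{itemize}
\item \emph{\textbf{Arms without self-loops:}} Our analysis requires every arm to reveal its own loss. For general strongly observable graphs, $\widetilde O(\sqrt{\alpha\Ls})$ is known only in expectation \cite{ZZLM26}.
\item \emph{\textbf{Other parameter ranges:}} Our directed lower bounds match the upper bound in the range of Theorem~\ref{thm:horizon}, and for unrestricted losses with $T$ polynomial in $d$. They do not determine the rate for all $(\alpha,d,\Ls,T,\delta)$.
\item \emph{\textbf{Oblivious adversaries:}} Theorems~\ref{thm:horizon} and~\ref{thm:worst} use adaptivity. We do not know whether their additional logarithms are needed when losses and graphs are fixed in advance.
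\end{itemize}

\end{document}
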